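# Borrowing Strength across Outcomes by Partial Least Squares: Worst-Case Rates for Linear Policy Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments often record many outcomes, and multivariate partial least squares (PLS) forms population groups from all of them at once. I quantify what this pooling gains. The setting has $N$ units, $M\ge2$ outcomes, linear policy effects whose coefficient matrix has nuclear norm at most $\sqrt M$, and covariates of bounded norm with arbitrary dimension and distribution. Every outcome-by-outcome method has worst-case squared error of order at least $N^{-1/2}$ per outcome. Suppose that the effects share one latent index and that the noise is Gaussian, independent of the covariates, with covariance at most the identity. Then the unmodified joint algorithm, suitably stopped, has worst-case error $(N\bar M)^{-1/2}$ up to a logarithm, where $\bar M=\min(M,N^{1/3})$. It is thus minimax optimal up to that logarithm for $M\le N^{1/3}$. No stopping rule improves this order with further outcomes, although another estimator does. With several indices and possibly heteroskedastic sub-Gaussian noise, its exact worst-case order is $(NM)^{-5/12}$ for $M\le N^{1/3}$. On this larger class, a change in the outcome weights attains the minimax order for every $M$.

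## 1 Introduction

A policy evaluation rarely has a single outcome. When the same characteristics govern how a person responds on every outcome, it is natural to learn those characteristics from all outcomes together. Nareklishvili (2023) builds a method on this idea. She extracts population groups by multivariate PLS and passes them to a multivariate causal forest, arguing that joint estimation improves precision. For the first stage she appeals to a consistency result for elliptical covariates, and she leaves a theory without ellipticity to future work.

Two difficulties stand in the way of a rate theory. With one outcome, PLS is the conjugate gradient method, and its analysis rests on polynomials. With several outcomes, each step picks a new data-dependent combination of outcomes, and the fit is no longer a scalar polynomial in the covariance matrix. In addition, every outcome adds noise, and the algorithm is free to pursue that noise.

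I study this first stage for linear policy effects, with no condition on the law of the covariates beyond a bounded norm. The table gives worst-case squared errors per outcome for $2\le M\le N^{1/3}$, under the normalizations of Section 5.1. Each entry is both an upper and a lower bound.

| Method | One index, independent Gaussian noise | Several indices, sub-Gaussian noise |
|---|---|---|
| Best outcome-by-outcome method | $N^{-1/2}$ | $N^{-1/2}$ |
| Joint PLS, best stopping | $(NM)^{-1/2}$, up to $\log M$ | $(NM)^{-5/12}$ |
| Capped PLS (Section 4.2) | $(NM)^{-1/2}$ | $(NM)^{-1/2}$ |
| Best possible | $(NM)^{-1/2}$ | $(NM)^{-1/2}$ |

My primary result is Theorem 5.1. With one shared index, the standard algorithm makes $M$ outcomes worth an $M$-fold sample, up to a logarithm, without being told the rank or the loadings. The gain ends at $M=N^{1/3}$. This ceiling belongs to PLS and not to the estimation problem.

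My second result, Theorem 5.2, covers the larger class. There joint PLS improves on the order of separate estimation exactly when $M\gg N^{1/5}$, and a small modification makes it minimax optimal. The upper bounds for PLS rest on one deterministic trace inequality, Lemma 5.1, whose constants do not depend on the number of outcomes.

## 2 Related Literature

Helland (1988) identifies single-outcome PLS with least squares on a Krylov space. Blanchard and Krämer (2016), Babii et al. (2024) and Hucker and Reiß (2024) obtain optimal or nearly optimal rates for it or for close conjugate gradient variants. Cook and Forzani (2019) and Castelli et al. (2024) bound its prediction error in high dimensions. These are the closest rate results, and they concern one outcome.

Höskuldsson (1988) describes the multivariate algorithm. Frank and Friedman (1993), Garthwaite (1994) and Breiman and Friedman (1997) compare joint with separate fitting, largely through heuristics and simulation. Chun and Keleş (2010) study consistency. For squared loss and a common design, the subspace pursuit of Wang et al. (2016) coincides with joint PLS. They bound its training error and leave its sample complexity unstated. I know of no earlier published theorem that gives the rate at which joint PLS gains from additional outcomes.

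It is well known that rank and nuclear norm regularization can pool outcomes (Bunea et al., 2011; Rohde and Tsybakov, 2011; Maurer and Pontil, 2013). The minimax benchmarks below use standard arguments. What is new is the behavior of PLS relative to them.

Two quantities in the proofs come from the single-outcome theory. The trace of $T^{-1}$ below is, for one outcome, the effective regularization parameter of conjugate gradients (Hanke, 1995). My stopping statistic is a matrix version of the sum of inverse squared residuals that links conjugate gradients to minimal residual methods (Cullum and Greenbaum, 1996). Appendix A.7 adapts two classical devices: tridiagonal worst cases for gradient methods, and the addition of a point mass to an orthogonality measure (Uvarov, 1969).

## 3 Problem Formulation

Unit $i=1,\dots,N$ has covariates $X_i\in\mathbb R^D$, a policy indicator $P_i$ assigned by a fair coin, and outcomes $Y_i^{\rm obs}\in\mathbb R^M$. The transformed outcome $Y_i=2(2P_i-1)Y_i^{\rm obs}$ has conditional mean equal to the vector of policy effects $\theta(X_i)$. I take this mean to be linear:
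$$Y_i=B^TX_i+\varepsilon_i,\qquad \theta(x)=B^Tx. \tag{1}$$
The results use only (1), so they also apply to raw outcomes with a linear mean.

The examples behind the lower bounds have conditionally symmetric noise. Each arises from the experiment $Y_i^{\rm obs}=(2P_i-1)Y_i/2$, in which $P_i$ is independent of $(X_i,Y_i)$ and carries no further information.

With $\Sigma=\mathbb E X_iX_i^T$, the loss per outcome on a new unit is
$$L(\hat B)=M^{-1}\|\Sigma^{1/2}(\hat B-B)\|_F^2 .$$
An estimator is *separate* if its $m$-th column uses only the covariates and the $m$-th outcome. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator (or Euclidean), Frobenius and nuclear norms.

## 4 Data-Driven Groups

### 4.1 Joint Partial Least Squares

Stack the data in $\mathbf X$ and $\mathbf Y$, without centering at sample means. Set $A=\mathbf X^T\mathbf X/N$, $C=\mathbf X^T\mathbf Y/N$, $B_0=0$ and $R_0=C$. Step $j$ chooses a unit outcome weight $w_j$ with $\sigma_j=\|R_{j-1}w_j\|>0$ and computes
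$$v_j=R_{j-1}w_j/\sigma_j,\qquad V_j=[v_1,\dots,v_j],\qquad T_j=V_j^TAV_j,$$
$$B_j=V_jT_j^{-1}V_j^TC,\qquad R_j=C-AB_j. \tag{2}$$

*Joint PLS* takes $w_j$ to be any leading right singular vector of $R_{j-1}$, and it can continue until $R_j=0$. Let $\mathsf P_j$ project onto the columns of $\mathbf XV_j$. Then $R_j=\mathbf X^T(I-\mathsf P_j)\mathbf Y/N$ is the cross-moment of the residualized data. Hence this is the deflation algorithm in Section 5.2 of Nareklishvili (2023), also known as NIPALS or PLS2.

After $G$ steps, the groups are $g(x)=V_G^Tx$. Since $B_G^Tx$ is a function of $g(x)$, the group average policy effects satisfy, for a new unit,
$$M^{-1}\,\mathbb E\big\|\theta(X)-\mathbb E[\theta(X)\mid g(X)]\big\|^2\le L(B_G).$$
Thus the upper bounds for PLS also bound the heterogeneity that its groups discard. The lower bounds for PLS concern the fit $B_G$.

### 4.2 Stopping and Capping

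Define
$$h_j=w_j/\sigma_j,\qquad \Lambda_G=\sum_{j\le G}h_jh_j^T\in\mathbb R^{M\times M}.$$
The matrix $\Lambda_G$ records how far each combination of outcomes has been fitted. Given a noise level $\delta>0$, I stop joint PLS at
$$\hat G=\max\{G:\|\Lambda_G\|\le(3\delta)^{-2}\}. \tag{3}$$
The capped variant sets aside an exhausted combination and continues with the others.

> **Algorithm 1: Capped PLS at level $\delta$.** For $j=1,2,\dots$:
> 1. Let the active space be spanned by the eigenvectors of $\Lambda_{j-1}$ with eigenvalue below $(5\delta)^{-2}$.
> 2. If $\|R_{j-1}w\|\le5\delta$ for every active unit vector $w$, or there is no such vector, return $B_{j-1}$.
> 3. Otherwise let $w_j$ maximize $\|R_{j-1}w\|$ over active unit vectors, and apply (2).

For one outcome, Algorithm 1 is ordinary PLS with a stopping rule.

## 5 Large Sample Properties

### 5.1 Assumptions

**Assumption 5.1 (Data Generating Process).** *The data are i.i.d. and satisfy (1), with $\|X_i\|\le1$, $\|B\|_*\le\sqrt M$, and $\mathbb E[\exp(z^T\varepsilon_i)\mid X_i]\le\exp(\|z\|^2/2)$ for all $z\in\mathbb R^M$. The dimension $D$ is unrestricted.*

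The bound on $B$ allows all $M$ outcomes to load on a common index with coefficient vectors of length one. The noise may be correlated across outcomes, but every unit-length combination has variance at most one. This excludes a common shock of fixed size in all outcomes, which pooling could not average away.

**Assumption 5.2 (One Latent Index).** *In addition, $B$ has rank at most one, and $\varepsilon_i\sim\mathcal N(0,\Omega)$ is independent of $X_i$, with $\Omega\preceq I$.*

Let $\mathcal P$ be the class of laws satisfying Assumption 5.1, and $\mathcal P_1$ the subclass satisfying Assumption 5.2. Fix $\alpha\in(0,1/10]$. The risk $\mathcal R(\hat B,\mathcal Q)$ is the supremum over a class $\mathcal Q$ of the $(1-\alpha)$-quantile of $L(\hat B)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\alpha$. Put
$$\bar M=\min(M,N^{1/3}),\qquad \delta_0=\sqrt{M/(N\bar M)}.$$

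### 5.2 Error Bounds in a Fixed Sample

The three lemmas of this subsection are deterministic. They apply to any decomposition
$$C=AU+\zeta,\qquad\|\zeta\|\le\delta,\qquad\nu=\|U\|_*. \tag{4}$$
Write $A_G=\mathbf X^T(I-\mathsf P_G)\mathbf X/N$, $E_G=U^TA_GU$ and $\mathrm{err}_G=\|A^{1/2}(B_G-U)\|_F^2$. The trace of $E_G$ measures the part of $\mathbf XU$ that the groups miss.

**Lemma 5.1.** *For any outcome weights, if $\eta=\|\Lambda_G\|^{1/2}\le1/(3\delta)$, then*

*(i) $\operatorname{tr}T_G^{-1}+\operatorname{tr}(\Lambda_GE_G)\le3\eta\nu$;*

*(ii) $\operatorname{tr}E_G\le\mathrm{err}_G\le\operatorname{tr}E_G+\delta\nu$;*

*(iii) $\operatorname{tr}E_G\le\big(\tfrac43\min_{0\le j\le G}\|R_j\|+\delta\big)\nu$;*

*(iv) $\|B_G-U\|_F\le4\nu+\mathrm{err}_G/\delta$.*

*Proof.* See Appendix A.1. □

Part (i) controls both sources of error. Its first term bounds the amplification of noise. Its second shows that the bias is small in every outcome direction where $\Lambda_G$ is large.

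**Lemma 5.2.** *Let $\operatorname{tr}A\le1$. Joint PLS stopped by (3) has $\mathrm{err}\le9\delta\nu\max\{1,(\nu/\delta)^{1/6}\}$. Capped PLS has $\mathrm{err}\le64\,\delta\nu$.*

*Proof.* See Appendix A.2. □

The sixth root arises because $\Lambda_G$ may reach its limit in one direction while signal remains in another. The next lemma rules this out when there is one index and the noise is spread evenly over the leading principal components. Let $\operatorname{triu}$ keep the upper triangle of a square matrix, including the diagonal. Let $t\ge1$ satisfy $\|\operatorname{triu}Z\|\le t\|Z\|$ for all $Z$ of rank at most $\min(M,N)$.

**Lemma 5.3.** *Suppose that $U=\beta u^T+\tilde B$ with $\|u\|=1$, and that $\|\zeta\|\le\delta/t$. Put $\Xi=A^{1/2}\tilde B$, and let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue above $\lambda>0$. Suppose that, for some $0<\kappa\le\delta^2/\lambda$,*
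$$\kappa\Pi\preceq\Xi(I-uu^T)\Xi^T\preceq3\kappa\Pi. \tag{5}$$
*Then joint PLS stopped by (3) has $\mathrm{err}\le217\,\delta\nu+32\|\Xi\|_F^2$.*

*Proof.* See Appendix A.3. □

### 5.3 One Latent Index

In both theorems, $M\ge2$ and $N\ge N_0$. The constants $N_0$ and $K_0$ are sufficiently large and depend only on $\alpha$.

**Theorem 5.1.** *Under Assumptions 5.1 and 5.2, the following hold.*

*(a) Joint PLS stopped by (3) with $\delta=K_0\log(2\bar M)\delta_0$ satisfies*
$$\mathcal R(B_{\hat G},\mathcal P_1)\lesssim\log(2\bar M)\,(N\bar M)^{-1/2}.$$

*(b) For every choice of $G$, even one that uses the true law, joint PLS satisfies $\mathcal R(B_G,\mathcal P_1)\gtrsim(N\bar M)^{-1/2}$.*

*(c) Every separate estimator satisfies $\mathcal R(\hat B,\mathcal P_1)\gtrsim N^{-1/2}$.*

*(d) Over all estimators,*
$$(NM)^{-1/2}\lesssim\inf_{\hat B}\mathcal R(\hat B,\mathcal P_1)\lesssim(NM)^{-1/2}+N^{-1}\log N.$$

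*Proof.* See Appendices A.4–A.6. □

Part (b) covers cross-validation. The ceiling has a simple cause. With many outcomes, each leading principal component correlates by chance with some combination of them. Joint PLS fits these components before it reaches a weak common index, and each costs about $1/N$ per outcome.

### 5.4 Several Latent Indices

**Theorem 5.2.** *Under Assumption 5.1 alone, with $\delta=K_0\delta_0$, the following hold.*

*(a) Capped PLS satisfies $\mathcal R(\hat B,\mathcal P)\lesssim(N\bar M)^{-1/2}$, and every estimator satisfies $\mathcal R(\hat B,\mathcal P)\gtrsim(N\bar M)^{-1/2}$.*

*(b) Joint PLS stopped by (3) satisfies $\mathcal R(B_{\hat G},\mathcal P)\lesssim(N\bar M)^{-5/12}$.*

*(c) If $M\le N^{1/3}$, joint PLS satisfies $\mathcal R(B_G,\mathcal P)\gtrsim(NM)^{-5/12}$ for every choice of $G$.*

*(d) If $M\le N^{1/3}$, running Algorithm 1 on each outcome separately gives $\mathcal R(\hat B,\mathcal P)\lesssim N^{-1/2}$.*

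*Proof.* See Appendices A.4, A.5 and A.7. □

The rates $(NM)^{-5/12}$ and $N^{-1/2}$ cross at $M=N^{1/5}$. The example behind (c) has rank two, heteroskedastic noise, and outcomes supported on disjoint subpopulations. Its proof uses that exact separation.

## 6 Conclusion

Forming groups from all outcomes at once can improve the rate at which linear policy effects are learned. With one shared index and independent Gaussian noise, standard multivariate PLS captures the available gain, up to a logarithm, for as many as $N^{1/3}$ outcomes. On the larger class it captures only part of that gain, and capping recovers the rest.

I do not know whether the logarithm in Theorem 5.1(a) is needed. Nor do I know whether the exponent $5/12$ persists when there are several indices and the noise is independent Gaussian with full rank. The results do not cover nonlinear effects or inference from a forest grown on the groups.

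## References

Babii, A., Carrasco, M., and Tsafack, I. (2024). Functional partial least-squares: optimal rates and adaptation. arXiv:2402.11134.

Blanchard, G., and Krämer, N. (2016). Convergence rates of kernel conjugate gradient for random design regression. arXiv:1607.02387.

Breiman, L., and Friedman, J. (1997). Predicting multivariate responses in multiple linear regression. *JRSS B*, 59.

Bunea, F., She, Y., and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Annals of Statistics*, 39.

Castelli, L., Gannaz, I., and Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.

Chun, H., and Keleş, S. (2010). Sparse partial least squares regression for simultaneous dimension reduction and variable selection. *JRSS B*, 72.

Cook, R. D., and Forzani, L. (2019). Partial least squares prediction in high-dimensional regression. *Annals of Statistics*, 47.

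Cullum, J., and Greenbaum, A. (1996). Relations between Galerkin and norm-minimizing iterative methods for solving linear systems. *SIAM J. Matrix Analysis and Applications*, 17.

Davidson, K., and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, I.

Frank, I., and Friedman, J. (1993). A statistical view of some chemometrics regression tools. *Technometrics*, 35.

Garthwaite, P. (1994). An interpretation of partial least squares. *JASA*, 89.

Gohberg, I., and Krein, M. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. AMS.

Halko, N., Martinsson, P.-G., and Tropp, J. (2011). Finding structure with randomness. *SIAM Review*, 53.

Hanke, M. (1995). *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.

Helland, I. (1988). On the structure of partial least squares regression. *Communications in Statistics: Simulation and Computation*, 17.

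Höskuldsson, A. (1988). PLS regression methods. *Journal of Chemometrics*, 2.

Hsu, D., Kakade, S., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17.

Hucker, L., and Reiß, M. (2024). Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

Laurent, B., and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28.

Maurer, A., and Pontil, M. (2013). Excess risk bounds for multitask learning with trace norm regularization. *COLT*.

Nareklishvili, M. (2023). Adaptive estimation of group average policy effects. Working paper, December draft.

Rohde, A., and Tsybakov, A. (2011). Estimation of high-dimensional low-rank matrices. *Annals of Statistics*, 39.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8.

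Uvarov, V. (1969). The connection between systems of polynomials orthogonal with respect to different distribution functions. *USSR Computational Mathematics and Mathematical Physics*, 9.

Wang, J., Kolar, M., and Srebro, N. (2016). Distributed multi-task learning with shared representation. arXiv:1603.02185.

## Appendix

### A.1 Lemma 5.1

*Proof.* Since $V_j^TR_j=0$, the $v_j$ are orthonormal. The score $(I-\mathsf P_{j-1})\mathbf Xv_j$ has inner product $N\sigma_j>0$ with $\mathbf Yw_j$. It is therefore nonzero, and each $T_j$ is invertible.

Drop the subscript $G$ from $V,T,R,E,\Lambda$. Let $H$ have rows $h_j^T$, so that $\Lambda=H^TH$ and $\|H\|=\eta$. For $j\le G$,
$$v_j-Rh_j=(R_{j-1}-R)h_j=A(B_G-B_{j-1})h_j.$$
Multiplying by $V^T$ shows that $VT^{-1}e_j=(B_G-B_{j-1})h_j$, where $e_j$ is a coordinate vector. Because $v_j^TB_{j-1}=0$, it follows that
$$AVT^{-1}=V-RH^T,\qquad\operatorname{tr}T^{-1}=\operatorname{tr}(V^TB_GH^T). \tag{6}$$

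Put $S=R^TU$, $W=\zeta^TV$ and $F=\zeta^T(I-VV^T)U$. Then $\|F\|_*\le\delta\nu$, and both $\|WH\|$ and $\|HW\|$ are at most $1/3$. Substitute (4) into $B_G=VT^{-1}V^TC$ and into $S=C^T(I-VT^{-1}V^TA)U$. The first identity in (6) gives
$$V^TB_G=V^TU-HS+T^{-1}W^T,\qquad S=E+F+WHS. \tag{7}$$
In particular, since $E\succeq0$,
$$\|S\|_*\le\tfrac32(\operatorname{tr}E+\delta\nu). \tag{8}$$

(i) Let $J=I-HW$, so that $\|J^{-1}-I\|\le1/2$. By (7), $HS=J^{-1}H(E+F)$. Inserting (7) into the trace identity in (6) yields
$$\operatorname{tr}(T^{-1}J^T)+\operatorname{tr}(J^{-1}HEH^T)=\operatorname{tr}(V^TUH^T)-\operatorname{tr}(J^{-1}HFH^T).$$
Both $T^{-1}$ and $HEH^T$ are positive semidefinite. Hence the left side is at least $\frac23\operatorname{tr}T^{-1}+\frac12\operatorname{tr}(\Lambda E)$. The right side is at most $\eta\nu+\frac32\eta^2\delta\nu\le\frac32\eta\nu$.

(ii) The two terms of $\mathbf X(B_G-U)=-(I-\mathsf P_G)\mathbf XU+\mathbf XVT^{-1}W^T$ are orthogonal. So $\mathrm{err}_G=\operatorname{tr}E+\operatorname{tr}(WT^{-1}W^T)$. By (i), the last term is at most $\delta^2\cdot3\eta\nu\le\delta\nu$.

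(iii) By (7), $\operatorname{tr}E=\operatorname{tr}((I-WH)S)-\operatorname{tr}F\le(\frac43\|R\|+\delta)\nu$. The same bound holds at every earlier step, and $\operatorname{tr}E_j$ is nonincreasing.

(iv) By (7), (8) and (i),
$$\|B_G\|_F\le\nu+\eta\|S\|_*+\delta\operatorname{tr}T^{-1}\le\tfrac52\nu+\operatorname{tr}E/(2\delta).$$
Now use (ii) and $\|U\|_F\le\nu$. □

### A.2 Lemma 5.2

*Proof.* **Identities for joint PLS.** Write the $j$-th score as $\mathbf Xp_j$, with $p_j-v_j$ in the span of $V_{j-1}$, and put $a_j=p_j^TAp_j$. The scores are orthogonal, so
$$VT^{-1}V^T=\sum_{j\le G}p_jp_j^T/a_j,\qquad\sum_ja_j\le\sum_jv_j^TAv_j\le\operatorname{tr}A. \tag{9}$$
For $j\le l$, orthogonality gives $C^Tp_l=R_{j-1}^Tp_l$. Since $(v_l,w_l)$ is a singular pair, $R_{l-1}^Tp_l=R_{l-1}^Tv_l=\sigma_lw_l$. Therefore $C^Tp_l=\sigma_l^2h_l$, and $v_j^Tp_l=\sigma_l^2h_j^Th_l$ for $j\le l$. If $\Psi$ has columns $p_l/\sigma_l^2$, this reads
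$$H=\Psi^TC,\qquad\Psi=V\operatorname{triu}(HH^T),\qquad\|p_l\|^2=\sigma_l^4h_l^T\Lambda_lh_l\le\sigma_l^2\eta^2. \tag{10}$$

**The stopping rule.** Let $G=\hat G$. If $\|R_G\|\le5\delta$, Lemma 5.1(ii) and (iii) give $\mathrm{err}\le9\delta\nu$. Otherwise a further step exists. It violates the constraint in (3) and adds less than $(5\delta)^{-2}$ to $\|\Lambda\|$. Then $\eta^2\ge(3\delta)^{-2}-(5\delta)^{-2}$, and so
$$\eta\ge1/(4\delta). \tag{11}$$

**The bound for joint PLS.** Assume (11). Let $s=\min_{j\le G}\sigma_j$ and $x_l=h_l^T\Lambda_lh_l$. Since $\|\Lambda_l\|_F^2-\|\Lambda_{l-1}\|_F^2\le2x_l$, we have $\sum x_l\ge\eta^4/2$. Also $x_l\le\eta^2/s^2$, so $\sum\sqrt{x_l}\ge s\eta^3/2$. By Lemma 5.1(i), (9), (10) and Cauchy–Schwarz,
$$3\eta\nu\ge\operatorname{tr}T^{-1}=\sum_l\frac{\sigma_l^4x_l}{a_l}\ge s^4\Big(\sum_l\sqrt{x_l}\Big)^2\ge\frac{s^6\eta^6}{4}.$$
With (11), $s^6\le12\cdot4^5\delta^5\nu$, so $s\le5\delta(\nu/\delta)^{1/6}$. Lemma 5.1(ii) and (iii) give the claim.

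**The bound for capped PLS.** Each update lies in the active space, which is invariant under $\Lambda_{j-1}$, and has norm below $(5\delta)^{-2}$. By induction, $\|\Lambda_j\|\le2(5\delta)^{-2}\le(3\delta)^{-2}$, so Lemma 5.1 applies. The algorithm ends within $D$ steps.

Let $Q$ project onto the final active space. Then $\|RQ\|\le5\delta$ and $I-Q\preceq25\delta^2\Lambda$. Lemma 5.1(i) gives $\operatorname{tr}((I-Q)E)\le25\delta\nu$. By (7) and (8),
$$\operatorname{tr}(QE)\le\|QS\|_*+\tfrac13\|S\|_*+\delta\nu\le\tfrac{13}2\delta\nu+\tfrac12\operatorname{tr}E.$$
Adding the two bounds gives $\operatorname{tr}E\le63\delta\nu$. Lemma 5.1(ii) completes the proof. □

### A.3 Lemma 5.3

*Proof.* Let $G=\hat G$ and $s=\min_{j\le G}\sigma_j$. As in Appendix A.2, I may assume (11). Put $\Xi_\perp=\Xi(I-uu^T)$. The index drops out of
$$C(I-uu^T)=A^{1/2}\Xi_\perp+\zeta(I-uu^T). \tag{12}$$
By (10), $\|\Xi_\perp^TA^{1/2}p_j\|\le\sigma_j+\delta\eta\sigma_j\le\frac43\sigma_j$. Splitting $a_j$ along $\Pi$ and using the lower bound in (5) gives
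$$a_j\le\kappa^{-1}\|\Xi_\perp^TA^{1/2}p_j\|^2+\lambda\|p_j\|^2\le\frac{16\sigma_j^2}{9\kappa}+\frac{\delta^2\eta^2\sigma_j^2}{\kappa}\le\frac{2\sigma_j^2}{\kappa}.$$

The columns of $A^{1/2}\Psi$ are orthogonal, with squared lengths $a_j/\sigma_j^4\le2/(\kappa s^2)$. Also $\|\Xi_\perp\|^2\le3\kappa$, and $\|\Psi\|\le t\eta^2$ by (10). Multiplying (12) by $\Psi^T$ gives
$$\|H(I-uu^T)\|\le\sqrt6/s+\eta^2\delta\le3/s+\eta/3.$$
Since $\eta\le\|Hu\|+\|H(I-uu^T)\|$, either $s\le9/\eta$ or $\|Hu\|\ge\eta/3$.

In the first case $s\le36\delta$, and Lemma 5.1(ii) and (iii) give $\mathrm{err}\le50\delta\nu$.

In the second case, Lemma 5.1(i) and $A_G\preceq A$ give
$$\sqrt{3\eta\nu}\ge\|A_G^{1/2}UH^T\|_F\ge\tfrac\eta3\|A_G^{1/2}\beta\|-\eta\|\Xi\|_F.$$
By (11),
$$(\operatorname{tr}E_G)^{1/2}\le\|A_G^{1/2}\beta\|+\|\Xi\|_F\le3\sqrt{12\delta\nu}+4\|\Xi\|_F.$$
Square this and apply Lemma 5.1(ii). □

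### A.4 Upper Bounds in Theorems 5.1 and 5.2

*Proof.* Each bound uses at most four events, each failing with probability at most $\alpha/4$. Note that $\operatorname{tr}A\le1$.

**Step 1: the noise.** Let $\boldsymbol\varepsilon$ be the $N\times M$ noise matrix, and let the matrix $\Phi$ depend only on $\mathbf X$. With probability at least $1-\alpha/4$,
$$\|\Phi\boldsymbol\varepsilon\|\lesssim\|\Phi\|_F+\sqrt m\,\|\Phi\|. \tag{13}$$

Under Assumption 5.1 this holds with $m=M$. For a fixed unit $w$, Hsu et al. (2012) give $\|\Phi\boldsymbol\varepsilon w\|\le\|\Phi\|_F+\sqrt{2x}\|\Phi\|$ with probability at least $1-e^{-x}$. A union bound over a $1/2$-net of size $5^M$ gives (13).

Under Assumption 5.2 it holds for any $m\ge\operatorname{tr}\Omega$. This follows from Markov's inequality and the bound $\mathbb E\|\Phi\Gamma\Phi'\|\le\|\Phi\|_F\|\Phi'\|+\|\Phi\|\|\Phi'\|_F$ for a standard Gaussian matrix $\Gamma$ (Halko et al., 2011, Proposition 10.1).

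For $\lambda>0$, take $\Pi$ as in Lemma 5.3. Its rank $d$ is at most $1/\lambda$. With $A^+$ the pseudoinverse, set
$$\zeta=(I-\Pi)\mathbf X^T\boldsymbol\varepsilon/N,\qquad\tilde B=A^+\Pi\mathbf X^T\boldsymbol\varepsilon/N,\qquad U=B+\tilde B.$$
Then $C=AU+\zeta$, and $\Xi=A^{1/2}\tilde B$ equals $\Phi\boldsymbol\varepsilon$ with $\Phi\Phi^T=\Pi/N$. Two applications of (13) give
$$\|\zeta\|^2\lesssim(1+m\lambda)/N,\qquad\|\Xi\|^2\lesssim(d+m)/N. \tag{14}$$
Suppose that $m\le M$, $\lambda\ge1/\bar M$ and $m\lambda\lesssim M/\bar M$. Use $\|\Xi\|_F^2\le d\|\Xi\|^2$, $\|\tilde B\|_*\le d\lambda^{-1/2}\|\Xi\|$ and $\bar M^3\le N$ to obtain
$$\|\zeta\|\lesssim\delta_0,\qquad\|\Xi\|_F^2\lesssim\delta_0\sqrt M,\qquad\|\tilde B\|_*+\nu\lesssim\sqrt M. \tag{15}$$

**Step 2: from the sample to the population.** I use Theorem 7.7.1 of Tropp (2015). Consider a sum of independent centered symmetric matrices, each $\preceq bI$, with variance $\preceq\mathsf V$, and put $v=\|\mathsf V\|$. For $x\ge\sqrt v+b/3$, its largest eigenvalue exceeds $x$ with probability at most
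$$4(\operatorname{tr}\mathsf V/v)\exp\{-x^2/(2v+2bx/3)\}.$$

Let $\ell=36\log N/N$, $\xi_i=(\Sigma+\ell I)^{-1/2}X_i$ and $\Sigma'=\mathbb E\xi_i\xi_i^T$. Apply the theorem to $(\Sigma'-\xi_i\xi_i^T)/N$, with $b=1/N$, $\mathsf V=(\Sigma'+e_1e_1^T)/(N\ell)$ and $x=1/2$. Outside an event of probability at most $4(1+1/\ell)N^{-2}$, we get $\Sigma\preceq2A+\ell I$. Hence
$$ML(\hat B)\le4\,\mathrm{err}+4\|\Xi\|_F^2+\ell\|\hat B-B\|_F^2. \tag{16}$$

Suppose that a PLS fit at level $\delta\ge\delta_0$ has $\mathrm{err}\lesssim\varphi\delta_0\sqrt M$, where $1\le\varphi\lesssim N^{1/9}$. Lemma 5.1(iv) and (15) give $\|\hat B-B\|_F\lesssim\varphi\sqrt M$. Since $(N\bar M)^{-1/2}\ge N^{-2/3}$,
$$L(\hat B)\lesssim\varphi(N\bar M)^{-1/2}+\varphi^2\ell\lesssim\varphi(N\bar M)^{-1/2}. \tag{17}$$

**Step 3: Theorem 5.1(a).** Write $B=\beta u^T$ with $\|u\|=1$. Let $\Omega_\perp=(I-uu^T)\Omega(I-uu^T)$ and $m=1+\operatorname{tr}\Omega_\perp$, so that $\operatorname{tr}\Omega\le m\le M$. Choose $\lambda=\max(1/\bar M,K_1/m)$, with $K_1\ge1$ depending only on $\alpha$. Then $m\lambda\le K_1M/\bar M$, so (15) holds.

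I verify (5) with $\kappa=m/(2N)$. It is trivial if $d=0$. Otherwise $1\le d\le m/K_1$. Given $\mathbf X$, the matrix $N\Xi(I-uu^T)\Xi^T$ on the range of $\Pi$ is distributed as $\Gamma\Omega_\perp\Gamma^T$, with $\Gamma$ a $d\times M$ standard Gaussian matrix.

At a fixed unit vector, its quadratic form is within $2\sqrt{mx}+2x$ of $m-1$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000, Lemma 1). Take a $1/4$-net of size $9^d$ and $x=d\log(72/\alpha)$. For $K_1$ large, with probability at least $1-\alpha/4$,
$$\|\Gamma\Omega_\perp\Gamma^T-mI\|\le1+4\sqrt{mx}+4x\le m/2.$$
This is (5). Moreover, $\kappa\lambda\le K_1\delta_0^2$.

By Macaev's theorem, $\operatorname{triu}$ has norm at most a universal constant times $p$ on the Schatten class of order $p\ge2$ (Gohberg and Krein, 1970, Chapter III). For matrices of rank at most $n$, the choice $p=2+\log n$ gives $t\lesssim2+\log n$. Since $\min(M,N)\le\bar M^3$, I may take $t\asymp\log(2\bar M)$. Lemma 5.3 now applies for $K_0$ large, and (17) with $\varphi=\log(2\bar M)$ proves the claim.

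**Step 4: Theorem 5.1(d).** Let $\hat B$ be least squares over matrices of rank at most one and nuclear norm at most $\sqrt M$. Put $\Delta=\hat B-B$, and take $m=M$ and $\lambda=1/M$ in (14). The matrix $\Delta$ has rank at most two, so optimality of $\hat B$ gives
$$\|A^{1/2}\Delta\|_F^2\le2\sqrt2\,\|\Xi\|\,\|A^{1/2}\Delta\|_F+4\sqrt M\|\zeta\|.$$
Thus $\|A^{1/2}\Delta\|_F^2\lesssim M/N+\sqrt{M/N}$. Now use $\Sigma\preceq2A+\ell I$ and $\|\Delta\|_F^2\le4M$.

**Step 5: Theorem 5.2.** Take $m=M$ and $\lambda=1/\bar M$. Lemma 5.2 and (17) give the upper bound in (a) with $\varphi=1$, and (b) with $\varphi=(N\bar M)^{1/12}$.

For (d), $\delta\asymp N^{-1/2}$, and (4) holds for each column. Summing the capped bound over columns gives $\mathrm{err}\le64\delta\sqrt M\|U\|_F\lesssim M/\sqrt N$. Lemma 5.1(iv), applied by column, gives $\|\hat B-U\|_F\le68\|U\|_F$. Apply (16). □

### A.5 Lower Bounds for Arbitrary and Separate Estimators

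*Proof.* Let $X$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, let $\Omega=I$, and put $\gamma=\frac12\sqrt{d/N}$. For orthonormal $u_1,\dots,u_r$, draw $B=\sum_{l,q}\pm\gamma e_lu_q^T$ with independent uniform signs.

Changing one sign gives Kullback–Leibler divergence $2N\gamma^2/d=1/2$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$. With probability at least $1/7>\alpha$, it therefore gets at least an eighth of them wrong. On that event, $L\ge dr/(32NM)$.

- Take $r=1$ and $d=\lfloor\sqrt{NM}\rfloor$. Then $\|B\|_*=\gamma\sqrt d\le\sqrt M$. This proves the lower bound in Theorem 5.1(d).
- Take $r=M$ and $d=\lfloor N^{1/3}\rfloor$. Then $\|B\|_*\le\gamma d\sqrt M\le\sqrt M$, and $L\gtrsim N^{-2/3}$. Together with the first case, this proves the lower bound in Theorem 5.2(a).

For Theorem 5.1(c), take $d=\lfloor\sqrt N\rfloor$ and give all columns of $B$ the same value $\sum_l\pm\gamma e_l$. This law lies in $\mathcal P_1$. A separate estimator guesses each of the $dM$ signs from one outcome, so each guess errs with probability at least $1/4$. The same argument gives $L\ge d/(32N)$ with probability at least $1/7$. □

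### A.6 Theorem 5.1(b)

*Proof.* I first treat $M\ge N^{1/3}$, and then smaller $M$.

**Many outcomes.** Put $d=\lfloor N^{1/3}/16\rfloor$, $c=1/400$ and $\lambda=cN^{-2/3}$. Up to a random sign, let $X=\sqrt\lambda\,e_0$ with probability $1/2$, and $X=e_l$ with probability $1/(2d)$ for $l=1,\dots,d$. Take $B=\sqrt M e_0u^T$ with $\|u\|=1$, and $\Omega=I$.

With probability tending to one, every sample share is within a factor two of its probability. Then $A=\operatorname{diag}(a_0,A')$, with $a_0\le\lambda$ and $(4d)^{-1}I\preceq A'\preceq d^{-1}I$. The last $d$ rows of $C$ form $C'=(A'/N)^{1/2}\Gamma$, where $\Gamma$ is standard Gaussian.

The singular values of $\Gamma$ lie within $\sqrt d+x$ of $\sqrt M$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). With probability tending to one they lie in $[\sqrt M/2,2\sqrt M]$. Put $\tau=\sqrt{M/(Nd)}$. Then the singular values of $C'$ lie in $[\tau/4,2\tau]$. Also, with probability tending to one,
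$$\|C^Te_0\|\le\lambda\sqrt M+2\sqrt{\lambda M/N}\le c\tau,$$
so $\|C\|\le3\tau$. Since $C-R_{j-1}$ has rank at most $j-1$, we have $\sigma_j\ge\tau/4$ for $j\le d$.

I claim that $\|V_G^Te_0\|^2\le1/2$ for all $G\le d$. Assume this for some $G\le d$. Then $T_j\succeq(8d)^{-1}I$ and $\|B_j\|\le24d\tau$ for $j\le G$. By (9) and (10),
$$\|H\|\le\|C\|\,\|T_G^{-1}\|^{1/2}\max_j\sqrt{a_j}/\sigma_j^2\le144/\tau.$$
Now $v_j^Te_0=h_j^TC^Te_0-a_0h_j^TB_{j-1}^Te_0$. For $j\le\min(G+1,d)$, the last term is at most $96\lambda d$ in absolute value. For large $N$ it follows that
$$\|V_G^Te_0\|\le144c+96\lambda d^{3/2}\le1/2.$$
If $G<d$, then also $|v_{G+1}^Te_0|\le4c+96\lambda d\le1/2$. This proves the claim by induction from $G=0$.

For $G\le d$, we thus have $\|B_G\|\le24d\tau\le\sqrt M/2$, which forces $L(B_G)\ge\lambda/8$. The only other possible value is $G=d+1$. There $B_G=A^{-1}C$, and $L(B_G)\ge\|\Gamma\|_F^2/(2NM)\ge d/(8N)$. Both bounds have order $N^{-2/3}$.

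**Fewer outcomes.** Let $M<N^{1/3}$. For a data-driven $G$, the claim follows from Theorem 5.1(d). To cover an oracle choice, use the first construction of Appendix A.5, with $d=\lfloor\sqrt{NM}\rfloor$.

Given the data, the $d$ signs are independent. With probability tending to one, every coordinate is sampled at most $2N/d$ times. Given such a design, the log-likelihood ratios of the signs are independent. Given its sign, each is Gaussian with variance at most $2$ and mean at most $1$ in absolute value. So, with probability tending to one, at least $d/2$ of them lie in $[-5,5]$.

Each of these signs differs from any data-dependent guess with conditional probability at least $1/(1+e^5)$. By the Chernoff bound, a given estimator gets fewer than $c_1d$ signs wrong with conditional probability at most $e^{-c_1d}$, for an absolute $c_1>0$. There are at most $d+1$ fits $B_G$. A union bound gives $\min_GL(B_G)\gtrsim d/(NM)$ with probability tending to one. □

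### A.7 Theorem 5.2(c)

*Proof.* The construction keeps the residual covariance of one outcome large until that outcome has been overfitted. The second outcome is ignored in the meantime.

Put $k=\lfloor(NM)^{1/6}\rfloor$, $m=\lceil N^{5/6}\rceil$ and $\gamma=\frac12\sqrt Mk^{-5/2}$. For $j\le k$, put $n_j=k+1-j$ and $\beta_j=\gamma n_j^2$. Then $\|\beta\|\le\sqrt M/2$ and $\gamma^2/k\asymp1/N$.

Three equally likely subpopulations occupy disjoint coordinates. Every covariate vector is multiplied by a random sign.

- *Chain.* $X$ is uniform on $x_1=e_1/(2\sqrt k)$ and $x_j=\frac12\big(e_j-(\beta_j/\beta_{j-1})e_{j-1}\big)$, $2\le j\le k$. Outcome 1 equals $\beta^TX$.
- *Noise.* $X$ is uniform on $m$ coordinate vectors. Outcome 1 is an independent standard normal variable.
- *Hidden.* $X=\sqrt\lambda\,e_0$ with $\lambda=c_0\gamma/\sqrt M$, where the absolute constant $c_0\le1$ is fixed in Step 2. Outcome 2 equals $\frac12\sqrt M\,e_0^TX$.

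All other outcome values are zero. Assumption 5.1 holds.

Use the subscripts $c$ and $o$ for the chain and noise blocks of $A$ and of the first column of $C$. With probability tending to one, all sample shares are within a factor two of their probabilities, and $\mu=\|C_o\|^2\ge1/(12N)$. On this event, $A\preceq2\Sigma$ and $\|A_o\|\le1/m$.

**Step 1: the chain alone.** For one outcome, PLS is least squares on the Krylov space (Helland, 1988). Its residual after $j-1$ steps is $\phi_j(A)C$, where $\phi_j(x)=\det(I-xT_{j-1}^{-1})$ is the conjugate gradient residual polynomial (Hanke, 1995). Let $\phi_1,\dots,\phi_k$ denote these polynomials for $(A_c,C_c)$.

The matrix $A_c$ is tridiagonal with nonzero off-diagonal entries, and $C_c$ is a positive multiple of $e_1$. So the Krylov space of order $j$ is spanned by $e_1,\dots,e_j$. Let $\pi_j\asymp1/k$ be the sample share of $x_j$. With $y_0=1$ and $y_j=b_j/\beta_j$,
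$$(b-\beta)^TA_c(b-\beta)=\sum_jq_j(y_j-y_{j-1})^2,\qquad q_1=\frac{\pi_1\beta_1^2}{4k},\quad q_j=\frac{\pi_j\beta_j^2}4\ \ (j\ge2).$$
Define
$$\rho_j=\sum_{l\le j}q_l^{-1}\asymp\frac k{\gamma^2}\Big(k^{-3}+\sum_{n=n_j}^{k-1}n^{-4}\Big)\asymp\frac{k}{\gamma^2n_j^3}.$$
The minimizer subject to $y_j=\dots=y_k=0$ has $q_l(y_{l-1}-y_l)=1/\rho_j$ for $l\le j$. Its residual is therefore
$$\phi_j(A_c)C_c=s_je_j,\qquad s_j=1/(\rho_j\beta_j)\asymp\gamma n_j/k.$$
By (6), $\operatorname{tr}A_c^{-1}=\sum_j\beta_j/s_j\asymp k^3=o(m)$. The reciprocal roots of each $\phi_j$ are positive and sum to at most this trace. Hence $\frac12I\preceq\phi_j(A_o)\preceq I$ for large $N$.

**Step 2: the chain with the noise.** Run PLS on outcome 1 alone. After $j-1$ steps, let $b$ be its coefficient vector and $r=(r_c,r_o)$ its residual. I show that
$$\|A_ob_o\|\le\sqrt\mu/4\quad\Longrightarrow\quad\|r\|\ge c_0\gamma. \tag{18}$$

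Under the premise, $r_o=C_o-A_ob_o$ satisfies $r_o^T\phi_i(A_o)C_o\ge\mu/2-\mu/4$. For $i\le\min(j-1,k)$, the residual is orthogonal to the Krylov vector $(s_ie_i,\phi_i(A_o)C_o)$. Thus
$$e_i^Tr_c\le-\mu/(4s_i).$$
If $j>k$, this gives $\|r\|\ge\mu/(4s_k)\gtrsim\gamma$.

If $j\le k$, expand the residual polynomial of this run as $\sum_{i\le j}z_i\phi_i$. Evaluation at zero gives $\sum z_i=1$, and $e_i^Tr_c=z_is_i$. Therefore
$$\|r\|\ge z_js_j\ge s_j\Big(1+\frac\mu4\sum_{i<j}s_i^{-2}\Big)\gtrsim\gamma n_j\Big(\frac1k+\sum_{n=n_j+1}^kn^{-2}\Big)\ge\frac{\gamma n_j}{n_j+1}.$$
This proves (18) with an absolute constant $c_0$.

**Step 3: the joint run.** Let $G_0$ be the first number of steps after which the run in Step 2 has $\|r\|<c_0\gamma$. It exists because that run ends with $r=0$.

The second column of $C$ is supported on $e_0$ and has norm at most $\lambda\sqrt M/2=c_0\gamma/2$. Scores from the other two subpopulations leave this column unchanged. The two nonzero columns of $R_j$ remain orthogonal, and the first is strictly longer for $j<G_0$. So joint PLS follows the run in Step 2 for its first $G_0$ steps.

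For $G\le G_0$, the hidden row of $B_G$ is zero. Hence
$$L(B_G)\ge\lambda/12\asymp k^{-5/2}\asymp(NM)^{-5/12}.$$

For $G\ge G_0$, use (18) at $G_0$ and the fact that the fitted sum of squares is nondecreasing:
$$\|A^{1/2}B_G\|_F^2\ge\frac{\mu}{16\|A_o\|}\gtrsim N^{-1/6}.$$
On the other hand, $\|A^{1/2}B\|_F^2\le q_1+\lambda M/4\lesssim Mk^{-5/2}\lesssim N^{-2/9}$, because $M\le N^{1/3}$. Since $A\preceq2\Sigma$, for large $N$ we obtain
$$ML(B_G)\gtrsim N^{-1/6}\ge M(NM)^{-5/12}.$$
Both ranges of $G$ give the stated bound. □
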